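\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{maintheorem}{Main theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algo}{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\klbf}{\kappa_{\mathrm{lbf}}}
\newcommand{\kmdc}{\kappa_{\mathrm{mdc}}}
\newcommand{\klbd}{\kappa_{\mathrm{lbd}}}
\newcommand{\kumh}{\kappa_{\mathrm{umh}}}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1}\ }

\title{\bf Admissible trust-region radius updates:\\
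a short proof of first-order convergence and complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rieussec and Bastin showed that the first-order guarantees of a trust-region method follow from three inequalities on its radii. Their proof quotes two classical results: Powell's lemma on the series $\sum_k 1/M_k$, where $M_k$ bounds the model Hessians, and the theorem that turns $\liminf_k\norm{\nabla f(x_k)}=0$ into a full limit. The standard proofs of both reason about long stretches of iterations.

We give a self-contained proof in which each is replaced by an inequality between two consecutive iterations. The first comes from shifting the index of a capped geometric series. It yields a single estimate that contains both convergence under $\sum_k 1/M_k=\infty$ and the $\calO(\eps^{-2})$ complexity bound. The second says that $f(x_k)-\lambda\norm{\nabla f(x_k)}^2$ is non-increasing for an explicit $\lambda>0$. No hypothesis is strengthened.
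\end{abstract}

\section{Introduction}\label{sec:intro}

We consider the problem
\[
\min_{x\in\R^p} f(x),
\]
where $f$ is bounded below and has a Lipschitz continuous gradient. Convexity is not assumed, and the aim is to make the gradient small.

\head{Trust-region methods.}
At an iterate $x_k$ with gradient $g_k$, a trust-region method reduces a quadratic model with Hessian $H_k$ over a ball of radius $\Delta_k$. It accepts the step when the ratio $\rho_k$ of actual to predicted decrease reaches a threshold $\eta\ge0$, and then chooses a new radius. Standard references are \cite{CGT00,NW06,CGT22}.

\head{Admissible radius updates.}
Rieussec and Bastin \cite{RB1} treat many ways of choosing the radius at once. Let $M_k$ be a non-decreasing bound on $\norm{H_k}$. They call a rule \emph{weakly admissible} if $\Delta_k$ stays above a multiple of $\min_{i\le k}\norm{g_i}/M_k$ and shrinks by a fixed factor whenever $\rho_k$ is small. The rule is \emph{strongly admissible} if, in addition, the radius never grows by more than a fixed factor. Their main result is the following, under the standing assumptions of Section~\ref{sec:algorithm}.

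\begin{maintheorem}[{\cite[Theorems 2.4, 3.2, 3.4 and 4.1]{RB1}}]\leavevmode
\begin{enumerate}
\item[(i)] If the rule is weakly admissible and $\{M_k\}$ is bounded, then $\liminf_k\norm{g_k}=0$. If also $\eta>0$, then $\lim_k\norm{g_k}=0$.
\item[(ii)] If the rule is strongly admissible and $\sum_k1/M_k=\infty$, then $\liminf_k\norm{g_k}=0$.
\item[(iii)] If the rule is strongly admissible and $\{M_k\}$ is bounded, then the first index $T_\eps$ at which $\norm{g_k}\le\eps$ is $\calO(\eps^{-2})$.
\end{enumerate}
\end{maintheorem}

\head{Contributions.}
We prove this theorem without appeal to any other result. Parts (ii) and (iii) are both read off from the estimate
\begin{equation}\label{eq:intro}
\sum_{k<T_\eps}\frac1{M_k}=\calO(\eps^{-2}),
\end{equation}
which holds for every strongly admissible rule, however fast $M_k$ grows (Theorem~\ref{thm:strong}). To obtain it, let $\gamma$ be the contraction factor and $a_k$ the lower bound on the radius, and consider
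\[
P_k=\sum_{j\ge0}\min\{a_k,\gamma^j\Delta_k\}.
\]
A contraction removes the first term of this series, which equals $a_k$. An expansion adds a bounded number of such terms, and the decrease of $f$ pays for them. Summing over $k$ gives \eqref{eq:intro}. The full limit in part (i) follows from the monotonicity of $f(x_k)-\lambda\norm{g_k}^2$ (Theorem~\ref{thm:lim}).

\head{Relation to existing work.}
Convergence with linearly growing model Hessians is due to Powell \cite{Powell84}. The condition $\sum_k1/M_k=\infty$ is explicit in Toint \cite{Toint88}, and Grapiglia, Yuan and Yuan \cite{GYY15} use it for a parametric family of methods. The proof of (ii) in \cite{RB1} distinguishes two cases and settles the harder one by quoting Powell's lemma. The usual proof of that lemma divides the indices $k$ into two classes, according to the proportion of successful iterations up to $k$. One class is bounded by a geometric series. The other is compared, after re-enumeration, with several copies of the subsequence of successful iterations. This division also underlies the complexity bounds of Diouane, Habiboullah and Orban \cite{DHO24} and of Dao, Phan and Roberts \cite{DPR25}, which are the closest quantitative precedents for \eqref{eq:intro}; see also Leconte and Orban \cite{LO23}. We keep one idea from Powell's argument, that of fixing an integer number of contractions which undoes one expansion. The division into classes and the re-enumeration are not needed.

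The passage from the lower limit to the limit goes back to Thomas \cite{Thomas75} and to Shultz, Schnabel and Byrd \cite{SSB85}. It is quoted in \cite{RB1} from \cite[Theorem 6.4.6]{CGT00}, which works with two interlaced subsequences, and from \cite[Theorem 4.6]{NW06}, which follows the iterates until they leave a ball. The latter argument arrives at an inequality of the same form as \eqref{eq:tail} below.

The use of a potential to pay for later steps is the basic device of amortised analysis \cite{Tarjan85}. In trust-region theory, potentials combining $f(x_k)$ with $\Delta_k^2$ are well established \cite{CMS18,CS20}. They are applied in \cite[Section 7]{RB1}, and related summability results appear in \cite[Section 3]{RB2}. Those arguments concern rules that expand the radius only when it is at most a multiple of the gradient norm. The cap $a_k$ in $P_k$ lifts this restriction.

\head{What is new here.}
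The main theorem belongs to \cite{RB1} and its predecessors. What we believe to be new are the proofs of Theorem~\ref{thm:lim} and Lemma~\ref{lem:potential}, which replace the two quoted results. The remaining steps are short and standard, and are written out in full. We also recover the explicit iteration counts of \cite[Theorem 4.1]{RB1}. One intermediate inequality there needs an additive $1$, as Remark~\ref{rem:examples} shows. Whether a particular rule is admissible is a separate question, for which we refer to \cite[Sections 5 and 6]{RB1}.

\head{Outline.}
Section~\ref{sec:algorithm} describes the algorithm and passes from the lower limit to the limit. Section~\ref{sec:convergence} recalls admissibility and proves (i) and (ii). Section~\ref{sec:complexity} proves (iii), and Section~\ref{sec:conclusion} concludes.

\head{Notation.}
We put $f_k=f(x_k)$ and $g_k=\nabla f(x_k)$. Vectors carry the Euclidean norm and matrices the spectral norm. For $\eps>0$,
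\[
T_\eps=\inf\{k\ge0:\norm{g_k}\le\eps\},\qquad \inf\emptyset=\infty.
\]
The labels of the assumptions and the constants $\kappa$ follow \cite{RB1}.

\section{The trust-region algorithm and its assumptions}\label{sec:algorithm}

\subsection{Basic algorithm}

\begin{algo}\label{alg}
Choose $x_0\in\R^p$, $\Delta_0>0$ and $\eta\in[0,1)$. For $k=0,1,\dots$, perform the following steps.
\begin{description}
\item[Step 1: Model.] Choose a symmetric matrix $H_k$ and let $m_k(s)=f_k+g_k^\top s+\frac12s^\top H_ks$. Stop if $g_k=0$.
\item[Step 2: Trial step.] Compute $s_k$ with $\norm{s_k}\le\Delta_k$ and $m_k(s_k)<m_k(0)$.
\item[Step 3: Acceptance.] Let
\[
\rho_k=\frac{f_k-f(x_k+s_k)}{m_k(0)-m_k(s_k)}.
\]
If $\rho_k\ge\eta$, the iteration is \emph{successful} and $x_{k+1}=x_k+s_k$. Otherwise it is \emph{unsuccessful} and $x_{k+1}=x_k$.
\item[Step 4: Radius.] Choose $\Delta_{k+1}>0$.
\end{description}
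\end{algo}

A run that stops has found a critical point, so statements about limits refer to infinite runs. In such a run no $g_k$ vanishes. Hence $\liminf_k\norm{g_k}=0$ if and only if $T_\eps<\infty$ for every $\eps>0$.

\subsection{Assumptions on the function and the model}

The next three assumptions are in force throughout the paper.

\head{Assumption f.Bb.} There is $\klbf\in\R$ with $f(x)\ge\klbf$ for all $x$.

\head{Assumption f.Lg.} The function $f$ is differentiable and $\nabla f$ is Lipschitz continuous with constant $L>0$.

\head{Assumption a.Cd.} There is $\kmdc\in(0,1)$ such that every trial step satisfies
\[
m_k(0)-m_k(s_k)\ge\frac{\kmdc}2\norm{g_k}\min\Bigl\{\frac{\norm{g_k}}{\norm{H_k}},\Delta_k\Bigr\},
\]
the quotient being $+\infty$ when $H_k=0$.

\medskip
We fix a positive non-decreasing sequence $\{M_k\}$ with $\norm{H_k}\le M_k$. The following two assumptions on it are used only where stated.

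\head{Assumption m.Umh.} There is $M\ge L$ with $M_k\le M$ for all $k$.

\head{Assumption m.AHg.} $\sum_{k\ge0}1/M_k=\infty$.

\medskip
The choice made in \cite{RB1} is $M_k=L+\max_{i\le k}\norm{H_i}$. With it, a uniform bound $\norm{H_k}\le\kumh$ gives m.Umh with $M=L+\kumh$, and at most linear growth of $\norm{H_k}$ gives m.AHg.

By a.Cd, every successful iteration satisfies
\begin{equation}\label{eq:decrease}
f_k-f_{k+1}\ge\rho_k\,\frac{\kmdc}2\norm{g_k}\min\Bigl\{\frac{\norm{g_k}}{M_k},\Delta_k\Bigr\}\ge0.
\end{equation}
Thus $\{f_k\}$ is non-increasing, and in an infinite run it has a limit $f_\infty\ge\klbf$.

\subsection{From the lower limit to the limit}

The first result places no condition on Step 4.

\begin{theorem}\label{thm:lim}
Assume m.Umh and $\eta>0$, and let $\lambda=\eta\kmdc/(4M)$. Then $f_k-\lambda\norm{g_k}^2$ is non-increasing in $k$. Consequently, $\liminf_k\norm{g_k}=0$ implies $\lim_k\norm{g_k}=0$.
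\end{theorem}

\begin{proof}
An unsuccessful iteration changes neither $f_k$ nor $g_k$. On a successful one, f.Lg and m.Umh give
\[
\norm{g_k}-\norm{g_{k+1}}\le\min\{\norm{g_k},L\Delta_k\}\le M\min\Bigl\{\frac{\norm{g_k}}{M_k},\Delta_k\Bigr\}.
\]
Using $u^2-v^2\le2u(u-v)$ and then \eqref{eq:decrease}, we get
\[
\lambda\bigl(\norm{g_k}^2-\norm{g_{k+1}}^2\bigr)
\le\eta\,\frac{\kmdc}2\norm{g_k}\min\Bigl\{\frac{\norm{g_k}}{M_k},\Delta_k\Bigr\}
\le f_k-f_{k+1}.
\]
This is the monotonicity. It gives $\lambda\norm{g_k}^2\le f_k-f_n+\lambda\norm{g_n}^2$ for all $n\ge k$. If $\liminf_n\norm{g_n}=0$, taking the lower limit in $n$ leaves
\begin{equation}\label{eq:tail}
\lambda\norm{g_k}^2\le f_k-f_\infty,
\end{equation}
and the right-hand side tends to zero.
\end{proof}

\section{Structural conditions and convergence analysis}\label{sec:convergence}

\subsection{The conditions on the radius}

Fix a threshold $\tilde\eta>0$ with $\tilde\eta\ge\eta$, and let
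\[
J=\{k:\rho_k\ge\tilde\eta\},\qquad J_\eps=\{k\in J:k<T_\eps\}.
\]
Every iteration in $J$ is successful. An iteration outside $J$ may be successful too.

\head{Condition C.LbR (lower bound).} There is $\klbd\in(0,1]$ such that, for all $k$,
\[
\Delta_k\ge\frac{\klbd}{M_k}\min_{0\le i\le k}\norm{g_i}.
\]

\head{Condition C.DecR (contraction).} There is $\gamma\in(0,1)$ such that $\Delta_{k+1}\le\gamma\Delta_k$ for all $k\notin J$.

\head{Condition C.Exp (bounded expansion).} There is $\Gamma>1$ such that $\Delta_{k+1}\le\Gamma\Delta_k$ for all $k\in J$.

\begin{definition}[\cite{RB1}]
A rule is \emph{weakly admissible} if C.LbR and C.DecR hold, and \emph{strongly admissible} if C.Exp holds as well.
\end{definition}

In \cite{RB1}, the factors $\gamma$ and $\Gamma$ are written $\underline{\gamma_2}$ and $\overline{\gamma_3}$. The threshold $\tilde\eta$ is called $\eta_{\mathrm{dec}}$ in the weak case and $\eta_{\mathrm{inc}}$ in the strong case.

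Given $\eps>0$, we set
\begin{equation}\label{eq:aK}
a_k=\frac{\klbd\,\eps}{M_k},\qquad K=\frac{2(f_0-\klbf)}{\tilde\eta\,\kmdc\,\klbd}.
\end{equation}
The sequence $\{a_k\}$ is non-increasing. The iterations in $J$ are controlled in the usual way, by the decrease of $f$.

\begin{lemma}\label{lem:J}
Under C.LbR, we have $a_k\le\Delta_k$ for all $k<T_\eps$, and
\[
\sum_{k\in J_\eps}\frac1{M_k}\le K\eps^{-2}.
\]
\end{lemma}

\begin{proof}
If $k<T_\eps$, then $\norm{g_i}>\eps$ for all $i\le k$, so $a_k\le\min\{\norm{g_k}/M_k,\Delta_k\}$. For $k\in J_\eps$, inequality \eqref{eq:decrease} therefore gives $f_k-f_{k+1}\ge\frac12\tilde\eta\kmdc\,\eps a_k$. These decreases add up to at most $f_0-\klbf$.
\end{proof}

\subsection{Lower limit of the gradient norm with bounded Hessians}

\begin{theorem}\label{thm:weak}
Assume m.Umh and let the rule be weakly admissible. Then $|J_\eps|\le MK\eps^{-2}$ for every $\eps>0$, and $\liminf_k\norm{g_k}=0$. If $\eta>0$, then $\lim_k\norm{g_k}=0$.
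\end{theorem}

\begin{proof}
The bound on $|J_\eps|$ is Lemma~\ref{lem:J} with $M_k\le M$. If some $T_\eps$ were infinite, then $J=J_\eps$ would be finite, and C.DecR would force $\Delta_k\to0$. This contradicts $\Delta_k\ge a_k\ge\klbd\eps/M$. The last assertion follows from Theorem~\ref{thm:lim}.
\end{proof}

This proves part (i) of the main theorem.

\subsection{Lower limit of the gradient norm with growing Hessians}

It remains to extend the sum in Lemma~\ref{lem:J} from $J_\eps$ to all iterations before $T_\eps$. The next lemma does so. It is a finite form of Powell's lemma \cite{Powell84}, and concerns arbitrary sequences of numbers.

\begin{lemma}\label{lem:potential}
Let $\gamma\in(0,1)$, let $q$ be a positive integer and let $J$ be a set of indices. Let $a_0\ge\dots\ge a_n>0$ and $\Delta_0,\dots,\Delta_n>0$ satisfy, for all $k<n$,
\[
a_k\le\Delta_k,\qquad
\Delta_{k+1}\le
\begin{cases}
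\gamma\,\Delta_k,&k\notin J,\\
\gamma^{-q}\Delta_k,&k\in J.
\end{cases}
\]
Then
\[
\sum_{k<n}a_k\le\frac{\Delta_0}{1-\gamma}+(q+1)\sum_{k<n,\;k\in J}a_k.
\]
\end{lemma}

\begin{proof}
Let $P_k=\sum_{j\ge0}\min\{a_k,\gamma^j\Delta_k\}$, so that $0\le P_k\le\Delta_k/(1-\gamma)$. For $k<n$ we have $a_{k+1}\le a_k$, and $\min\{a_k,\gamma^j\Delta_k\}=a_k$ whenever $j\le0$. Shifting the index $j$ gives
\begin{align*}
P_{k+1}&\le\sum_{j\ge1}\min\{a_k,\gamma^j\Delta_k\}=P_k-a_k&&\text{if }k\notin J,\\
P_{k+1}&\le\sum_{j\ge-q}\min\{a_k,\gamma^j\Delta_k\}=P_k+qa_k&&\text{if }k\in J.
\end{align*}
In both cases $a_k\le P_k-P_{k+1}+(q+1)a_k\mathbf 1_{\{k\in J\}}$. Sum over $k<n$.
\end{proof}

\begin{theorem}\label{thm:strong}
Let the rule be strongly admissible, and let $q=\lceil\ln\Gamma/|\ln\gamma|\rceil$. For every $\eps>0$,
\begin{equation}\label{eq:main}
\sum_{k<T_\eps}\frac1{M_k}\le B(\eps):=\frac{(q+1)K}{\eps^2}+\frac{\Delta_0}{(1-\gamma)\klbd\,\eps}.
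\end{equation}
In particular, $\liminf_k\norm{g_k}=0$ under m.AHg.
\end{theorem}

\begin{proof}
We have $\Gamma\le\gamma^{-q}$, and $a_k\le\Delta_k$ for $k<T_\eps$. So Lemma~\ref{lem:potential} applies to the sequence \eqref{eq:aK} for every finite $n\le T_\eps$. Dividing its conclusion by $\klbd\eps$ and using Lemma~\ref{lem:J} gives \eqref{eq:main}. Under m.AHg, this inequality excludes $T_\eps=\infty$.
\end{proof}

This proves part (ii) of the main theorem, including the case $\eta=0$.

\begin{remark}
Without the cap $a_k$, the potential would be $\Delta_k/(1-\gamma)$, and an expansion could raise it by a multiple of $\Delta_k$. The decrease \eqref{eq:decrease} cannot pay for this, because it stops growing once $\Delta_k$ exceeds $\norm{g_k}/M_k$. With the cap, an expansion costs at most $qa_k$ whatever the size of the radius.
\end{remark}

\section{Worst-case complexity for first-order stationarity}\label{sec:complexity}

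Part (iii) of the main theorem is immediate from \eqref{eq:main}.

\begin{theorem}\label{thm:complexity}
Assume m.Umh and let the rule be strongly admissible. Then $T_\eps\le MB(\eps)=\calO(\eps^{-2})$ as $\eps\to0$.
\end{theorem}

\begin{proof}
Each term of the sum in \eqref{eq:main} is at least $1/M$.
\end{proof}

The proof of the main theorem is now complete. The same estimate also gives rates when the Hessians are unbounded. The orders below were obtained in \cite{DHO24} for a parametric family of methods, and here they hold for every strongly admissible rule.

\begin{corollary}
Let the rule be strongly admissible, and suppose that $M_k\le A(k+1)^\theta$ for all $k$, where $A>0$ and $\theta\in[0,1]$. Then
\[
T_\eps\le
\begin{cases}
\bigl(AB(\eps)\bigr)^{1/(1-\theta)}=\calO\bigl(\eps^{-2/(1-\theta)}\bigr),&\theta<1,\\[2pt]
\exp\bigl(AB(\eps)\bigr)=\exp\bigl(\calO(\eps^{-2})\bigr),&\theta=1.
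\end{cases}
\]
\end{corollary}

\begin{proof}
For $n\ge1$, the sum $\sum_{k<n}(k+1)^{-\theta}$ is at least $n^{1-\theta}$ if $\theta<1$, and at least $\ln n$ if $\theta=1$. Apply \eqref{eq:main}.
\end{proof}

Theorem 4.1 of \cite{RB1} also counts the two kinds of iteration separately. Its first count is the bound $|J_\eps|\le MK\eps^{-2}$ of Theorem~\ref{thm:weak}, with the same constant. We have not needed the second. For completeness we derive it by the standard argument (see \cite[Lemma 2.3.1]{CGT22}).

\begin{theorem}\label{thm:counts}
Assume m.Umh, let the rule be strongly admissible, and let $0<\eps<\norm{g_0}$. Put
\[
R_\eps=\frac1{|\ln\gamma|}\ln\frac{\Delta_0M}{\klbd\,\eps}+\frac{\ln\Gamma}{|\ln\gamma|}\,|J_\eps|.
\]
Among the iterations $k<T_\eps$, at most $R_\eps$ are unsuccessful, and at most $R_\eps+1$ lie outside $J$.
\end{theorem}

\begin{proof}
Let $n=T_\eps-1$, which is finite and non-negative, and let $u$ be the number of indices $k<n$ outside $J$. Then
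\[
\klbd\eps/M\le a_n\le\Delta_n\le\gamma^u\,\Gamma^{|J_\eps|}\Delta_0,
\]
so $u\le R_\eps$. Unsuccessful iterations lie outside $J$. The one remaining iteration, $k=n$, is successful because $\norm{g_{n+1}}\le\eps<\norm{g_n}$.
\end{proof}

\begin{remark}\label{rem:examples}
Two details of \cite[Theorem 4.1]{RB1} deserve comment. Both can be seen on $f(x)=x^2/2$ with $x_0=1$, $\Delta_0=\eta=\gamma=\klbd=\frac12$, $H_k=0$, $M_k=L=1$ and $s_k=-\Delta_k$. Here $\rho_k=1-\Delta_k/(2x_k)$ as long as $x_k>0$.

First, the number of iterations outside $J$ is bounded there by $R_\eps$, but the additive $1$ is necessary. Take $\tilde\eta=\frac45$ and $\Delta_k=2^{-k-1}$. Then $x_k=2^{-k}$, $\rho_k=\frac34$ and $J=\emptyset$, and all three conditions hold. For $\eps=\frac34$ we have $T_\eps=1$, whereas $R_\eps=\log_2(4M/3)<1$ for any $M\in[1,\frac32)$. The bound on unsuccessful iterations is unaffected.

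Second, the bound on $T_\eps$ in that theorem is to be understood under strong admissibility, as the abstract of \cite{RB1} and a remark after the theorem specify. Indeed, take $\tilde\eta=\frac12$ and $\Delta_1=2^N$ for an integer $N\ge0$, and halve the radius at each later iteration. Conditions C.LbR and C.DecR hold with constants independent of $N$. The iterate stays at $\frac12$ through $N+1$ unsuccessful iterations and then moves to $0$, so $T_{1/4}=N+3$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

Beyond the Cauchy decrease, the first-order theory of admissible radius updates needs only two inequalities between consecutive iterations. The inequality for $P_k$ bounds $\sum_{k<T_\eps}1/M_k$, and this bound gives both convergence with growing model Hessians and the worst-case complexity. The inequality for $f_k-\lambda\norm{g_k}^2$ gives convergence of the whole gradient sequence when the model Hessians are bounded and $\eta>0$. Since Lemma~\ref{lem:potential} is a statement about sequences alone, its proof can also be used in other analyses that invoke Powell's lemma.

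\begin{thebibliography}{99}

\bibitem{CGT22}
C.~Cartis, N.~I.~M. Gould, and Ph.~L. Toint.
\emph{Evaluation Complexity of Algorithms for Nonconvex Optimization: Theory, Computation and Perspectives}.
SIAM, Philadelphia, 2022.

\bibitem{CMS18}
R.~Chen, M.~Menickelly, and K.~Scheinberg.
Stochastic optimization using a trust-region method and random models.
\emph{Mathematical Programming}, 169(2):447--487, 2018.

\bibitem{CGT00}
A.~R. Conn, N.~I.~M. Gould, and Ph.~L. Toint.
\emph{Trust-Region Methods}.
SIAM, Philadelphia, 2000.

\bibitem{CS20}
F.~E. Curtis and K.~Scheinberg.
Adaptive stochastic optimization: a framework for analyzing stochastic optimization algorithms.
\emph{IEEE Signal Processing Magazine}, 37(5):32--42, 2020.

\bibitem{DPR25}
M.~N. Dao, H.~M. Phan, and L.~Roberts.
Projected proximal gradient trust-region algorithm for nonsmooth optimization.
arXiv:2501.04889, 2025.

\bibitem{DHO24}
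Y.~Diouane, M.~L. Habiboullah, and D.~Orban.
Complexity of trust-region methods in the presence of unbounded Hessian approximations.
Les Cahiers du GERAD G-2024-43, 2024.

\bibitem{GYY15}
G.~N. Grapiglia, J.~Yuan, and Y.-x. Yuan.
On the convergence and worst-case complexity of trust-region and regularization methods for unconstrained optimization.
\emph{Mathematical Programming}, 152:491--520, 2015.

\bibitem{LO23}
G.~Leconte and D.~Orban.
Complexity of trust-region methods with potentially unbounded Hessian approximations for smooth and nonsmooth optimization.
arXiv:2312.15151, 2023, revised 2025.

\bibitem{NW06}
J.~Nocedal and S.~J. Wright.
\emph{Numerical Optimization}.
Springer, New York, second edition, 2006.

\bibitem{Powell84}
M.~J.~D. Powell.
On the global convergence of trust region algorithms for unconstrained minimization.
\emph{Mathematical Programming}, 29(3):297--303, 1984.

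\bibitem{RB1}
J.~Rieussec and F.~Bastin.
Structural conditions on trust-region radius updates. Part I: first-order convergence and complexity.
arXiv:2606.30202, 2026.

\bibitem{RB2}
J.~Rieussec and F.~Bastin.
Structural conditions on trust-region radius updates. Part II: second-order convergence and asymptotic radius behaviour.
arXiv:2610.26137, 2026.

\bibitem{SSB85}
G.~A. Shultz, R.~B. Schnabel, and R.~H. Byrd.
A family of trust-region-based algorithms for unconstrained minimization with strong global convergence properties.
\emph{SIAM Journal on Numerical Analysis}, 22(1):47--67, 1985.

\bibitem{Tarjan85}
R.~E. Tarjan.
Amortized computational complexity.
\emph{SIAM Journal on Algebraic and Discrete Methods}, 6(2):306--318, 1985.

\bibitem{Thomas75}
S.~W. Thomas.
\emph{Sequential Estimation Techniques for Quasi-Newton Algorithms}.
PhD thesis, Cornell University, 1975.

\bibitem{Toint88}
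Ph.~L. Toint.
Global convergence of a class of trust-region methods for nonconvex minimization in Hilbert space.
\emph{IMA Journal of Numerical Analysis}, 8(2):231--252, 1988.

\end{thebibliography}

\end{document}
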